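# Sharp Smoothness Limits of Parameter Projection in Adaptive Subsystem-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive subsystem-based control (SBC) of an $n$th-order strict-feedback system differentiates the correction made by its parameter projection up to $r=n-2$ times. This study determines how large these derivatives must be. We consider projections that keep the usual Lyapunov inequality and, for update signals of norm at most one, leave invariant the Euclidean $c$-neighborhood of a closed convex set $K\subsetneq\mathbb R^d$ with nonempty interior. 1) Over all causal projections, the least bound on the $r$th time derivative is $(\Theta(r)/c)^r$, for every $K$ and $d$. A new *clocked projection* attains it. 2) If the correction is a function of the current estimate alone, as in SBC, the least bound on the $r$th derivative of that function is $(\Theta(r)/c)^r(1+d/r)^{(r-1)/2}$ for the worst $K$. The constants in $\Theta$ are absolute. 3) For even $r\ge10$, memoryless $C^r$ update laws cannot have dimension-free bandwidth on boxes with sides at least $(r+1)c$. On a chain of integrators, the first two results yield lower bounds on the control input of SBC.

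## I. Introduction

Parameter projection modifies an adaptive update law so that the estimates stay near a set known to contain the true parameters, while the Lyapunov analysis remains valid [2]–[4]. The classical operators are at best Lipschitz continuous. Recursive designs for strict-feedback systems differentiate the estimates repeatedly. This led to twice differentiable estimates for intervals [5] and to an operator of any prescribed smoothness for balls [6]. Koivumäki et al. [1] equipped their adaptive *subsystem-based control* (SBC) with an arbitrarily smooth projection for boxes, and presented SBC as modular and suited to systems of high order.

These works establish that the derivatives exist. Their size also matters, because they enter the control input. This study asks how far that size can be reduced by redesigning the projection. We know of no earlier lower bound for this problem. Estimators that reparametrize the set [7], [8] use a different Lyapunov function and are outside our scope.

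Several of our tools have earlier sources. Adding states to an update law to obtain derivatives goes back to Morse [9]. The smooth step in Theorem 4.1 and the matching estimate come from Denjoy–Carleman theory [10], [11]. Wells [12] and Nemirovskii and Semenov [13] found obstructions to higher-order uniform smoothing in Hilbert space, and Wells's orthant example motivates our treatment of boxes. Convolution bounds with explicit dependence on dimension appear in [14], [15]. Optimal smoothings of convex cones with Lipschitz normals are characterized in [16]. The works [12]–[16] concern functions or sets, whereas a projection need not approximate any prescribed map and may have memory.

Our main contribution is a pair of sharp bounds, uniform in the derivative order $r$ and the number $d$ of parameters. Let $c$ be the permitted Euclidean distance from the parameter set, and let the update signal have norm at most one. With memory, the optimal $r$th derivative is $(\Theta(r)/c)^r$. For the structure used in [1], the worst convex set costs a further factor $(1+d/r)^{(r-1)/2}$. We also show that no single projection has the optimal growth for all $r$, which limits modularity with respect to the system order.

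Section II states the problem and Section III constructs the clocked projection. Section IV proves the bounds, Section V transfers them to the control input, and Section VI concludes.

## II. The Projection Problem

In SBC, subsystem $k$ updates its parameter estimate $z\in\mathbb R^d$ from the signal $p=e_k\mathbf Y_k^T$, where $e_k$ is its tracking error and $\mathbf Y_k$ its regressor. After absorbing the adaptation gains into the coordinates, we write
$$\dot z=p-w \tag{1}$$
and call $w$ the *correction*. The estimate of the first subsystem is differentiated $n-1$ times on its way to the control input, so $w$ is differentiated $n-2$ times.

Throughout, $K\subsetneq\mathbb R^d$ is closed and convex with nonempty interior, $c>0$, and $r\ge1$ is an integer. The norm is Euclidean, $\Pi_K$ is the nearest-point map, and $K_c=\{z:\operatorname{dist}(z,K)\le c\}$. For $z\notin K$, the unit vector along $z-\Pi_Kz$ is $\mathbf n(z)$, the gradient of the distance to $K$. The derivative in direction $y$ is $\partial_y$.

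**Definition 2.1.** A *projection* for $(K,c)$ is a causal rule that assigns a $C^1$ estimate $z(\cdot)$ to each $z(0)\in K_c$ and each continuous $p$ with $|p|\le1$, such that at all times

- **(P1)** $\langle\theta-z,w\rangle\le0$ for every $\theta\in K$;
- **(P2)** $z\in K_c$.

It is *memoryless* if $\dot z=F(z,p)$, and *additive* if $w=\kappa(z)$.

Property (P1) is the inequality used in the stability analysis of [1], whose projection is additive. The bound on $p$ fixes the unit of time. Note that (P1) forces $w=0$ while $z$ is in the interior of $K$.

Fix an interior point $z_*$ within distance $c$ of the boundary of $K$. Let $z_\partial$ be a nearest boundary point, and let $y_*$ be the unit vector from $z_*$ to $z_\partial$. The ball about $z_*$ through $z_\partial$ lies in $K$, so $y_*$ is an outer normal at $z_\partial$. Hence
$$\langle z-z_\partial,y_*\rangle\le c\qquad\text{for all }z\in K_c. \tag{2}$$

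## III. The Proposed Projection

### A. The Clocked Projection

We start from the nonsmooth field
$$v(z)=\frac8c\left(z-\Pi_{K_{c/4}}z\right).$$
Its dead zone allows it to be evaluated at a slightly wrong point.

**Lemma 3.1.** *Let $\xi$ be an average of vectors $v(z')$ with $|z'-z|\le c/4$. Then $\langle\theta-z,\xi\rangle\le0$ for all $\theta\in K$. If $\operatorname{dist}(z,K)\ge c$, then also $\langle\xi,\mathbf n(z)\rangle\ge4$.*

*Proof.* See Appendix A.

We can therefore sample $v$ and blend successive samples. The switching function then acts on a clock, whereas in [1] it acts on the estimate.

**Definition 3.1.** Let $\tau=c/64$. Let $S:\mathbb R\to[0,1]$ be smooth, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[\tau,\infty)$. Let $\omega:\mathbb R^d\to[1,\infty)$ be smooth, with $\omega(p)\ge|p|/2$ everywhere and $\omega(p)=1$ for $|p|\le1$. The *clocked projection* is (1) with
$$\dot s=\omega(p),\qquad s(0)=0,\qquad w=\omega(p)\,\xi(s),$$
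$$\xi(s)=v(z_{i-1})+S(s-i\tau)\big(v(z_i)-v(z_{i-1})\big),\qquad i\tau\le s\le(i+1)\tau .$$
Here $z_i$ is the estimate when $s=i\tau$, and $z_{-1}=z_0$.

**Lemma 3.2.** *For $z(0)\in K_c$ and every continuous $p$, bounded or not, the clocked projection satisfies (P1) and (P2). If $p\in C^j$, then $z\in C^{j+1}$. If $|p|\le1$, then $w\in C^\infty$, $|w|\le6$, and $|w^{(j)}|\le\sup|S^{(j)}|$ for all $j\ge1$.*

*Proof.* See Appendix A.

### B. Use in Subsystem-Based Control

The subsystem Lyapunov inequalities in [1, Sec. IV] use the projection only through (P1) and the differentiability of the estimate. By Lemma 3.2 they remain valid for the clocked projection, with any set $K$ that contains the true parameters and any initial estimate in $K_c$.

**Remark 3.1.** The added memory is one clock and two vectors, whatever the system order. Each tick requires one nearest-point computation. The boundary of $K$ need not be smooth.

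## IV. Smoothness Analysis

### A. Arbitrary Projections

**Theorem 4.1.** *Let $0<\Omega_1\le\Omega_2\le\cdots$ be a finite or infinite sequence, and consider the bounds*
$$|w^{(j)}|\le M_j:=\Omega_1\cdots\Omega_j\quad\text{for every index }j. \tag{3}$$

*(i) If $\sum_j1/\Omega_j<c/128$, a clocked projection satisfies (3) for all continuous $|p|\le1$.*

*(ii) If a projection has continuous derivatives satisfying (3) for constant $|p|\le 1$, then $\sum_j1/\Omega_j\le11c$.*

*(iii) Every projection with $w\in C^r$ for constant inputs has a trajectory with a constant unit input and $\sup|w^{(r)}|\ge(r/(2\mathrm ec))^r$. A clocked projection achieves $|w^{(j)}|\le(129r/c)^j$ for $1\le j\le r$ and all continuous $|p|\le1$.*

*Proof.* (i) Put $\varepsilon=\tau-2\sum_j1/\Omega_j>0$. Take a smooth monotone step on $[0,\varepsilon]$. Let $S$ be its convolution with the uniform probability measures on all the intervals $[0,2/\Omega_j]$, as in [10, Sec. 1.3]. Then $S$ is a smooth step on $[0,\tau]$. The derivative of the $j$th uniform density is a measure of total variation $\Omega_j$, so $|S^{(j)}|\le M_j$. Now apply Lemma 3.2.

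(ii) Start at $z_*$ with $p=y_*$. Then $w=0$ until $z$ reaches $z_\partial$. Call that time $0$, so that $w$ and its derivatives vanish at $0$. By (2),
$$t-\int_0^t|w|\le c\qquad(t\ge0). \tag{4}$$
We use Bang's induction [11]. Fix an index $r$, and put $M_0=1$ and $t_k=\mathrm e^{-1}\sum_{k<j\le r}1/\Omega_j$. We claim, for $k=r,\dots,1$, that
$$|w^{(j)}|\le\mathrm e^{j-k}M_j\quad\text{on }[0,t_k],\qquad0\le j\le k.$$
This holds for $k=r$, since $t_r=0$. Assume it for $k$, and let $j<k$ and $0\le h\le1/(\mathrm e\Omega_k)$. Taylor's formula, with the remainder bounded by (3) at order $k$, gives
$$|w^{(j)}(t_k+h)|\le\sum_{i=0}^{k-j}\mathrm e^{j+i-k}M_{j+i}\frac{h^i}{i!}\le\mathrm e^{j-k}M_j\sum_{i=0}^{k-j}\frac1{i!}.$$
This proves the claim for $k-1$. For $k=1$ it gives $|w|\le2/\mathrm e$ on $[0,t_0]$. By (4), $(1-2/\mathrm e)t_0\le c$, and hence $\sum_{j\le r}1/\Omega_j\le\mathrm e^2c/(\mathrm e-2)<11c$.

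(iii) On the same trajectory, $|w(t)|\le t^r\sup|w^{(r)}|/r!$. Taking $t=2c$ in (4) gives
$$\sup|w^{(r)}|\ge\frac{(r+1)!}{2(2c)^r}\ge\Big(\frac r{2\mathrm ec}\Big)^r.$$
For the upper bound, use (i) with $\Omega_1=\dots=\Omega_r=129r/c$. ∎

**Remark 4.1.** A bound $(Cr/c)^r$ for all $r$ would give (3) with $\Omega_j=\mathrm eCj/c$, contrary to (ii). Thus a projection that is left unchanged when subsystems are added cannot have the optimal growth. It can achieve $\Omega_j=Cj\log^2(j+1)/c$ for a large absolute $C$, but it cannot achieve $\Omega_j=Cj\log(j+1)/c$ for any $C$.

### B. Additive Projections

For an additive projection with $\kappa\in C^r(\mathbb R^d;\mathbb R^d)$, define
$$L_r=\sup_{z\in K_c,\,|y|=1}|\langle\partial_y^r\kappa(z),y\rangle|,\qquad\bar L_r=\sup_{z\in K_c,\,|y|=1}|\partial_y^r\kappa(z)|\ \ge L_r .$$
Starting at $z$ with $p=\mathbf n(z)$ shows that (P2) implies
$$\langle\kappa(z),\mathbf n(z)\rangle\ge1\quad\text{when }\operatorname{dist}(z,K)=c. \tag{5}$$

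The lower bound uses points outside a convex set that polynomials of low degree cannot distinguish from points inside it. Write $\hat a=a/|a|$.

**Definition 4.1.** An *$r$-pattern* with constants $(\ell,H,\Lambda)$ consists of a closed convex set $Q\subset\mathbb R^\ell$ containing $0$, and probability measures $\nu,\mu$ on finite sets $\mathcal X,\mathcal Y$ of nonzero vectors of norm at most $H$, such that:

(a) the closed unit ball about each $x\in\mathcal X$ lies in $Q$, and $\Pi_Qy=y-\hat y$ for each $y\in\mathcal Y$;

(b) for some signs $\epsilon(x)$ and all polynomial maps $q:\mathbb R^\ell\to\mathbb R^\ell$ of degree less than $r$,
$$\mathbb E_\mu\langle q(y),\hat y\rangle=\Lambda\,\mathbb E_\nu\big[\epsilon(x)\langle q(x),\hat x\rangle\big],\qquad\Lambda>0.$$

**Lemma 4.1.** *Take an $r$-pattern and integers $m\ge1$ and $N\ge(2\Lambda+1)m$ with $\ell N\le d$. Put $h=c/\sqrt m$ and $Q'=\{a\in Q:|a|\le H+1\}$. Suppose that, after a translation,*
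$$(hQ')^N\times\{0\}\subset K\subset(hQ)^N\times\mathbb R^{d-\ell N}.$$
*Then every additive projection with $\kappa\in C^r$ satisfies*
$$L_r\ge\frac{r!\,m^{(r-1)/2}}{2(1+\Lambda)(Hc)^r}.$$

**Lemma 4.2.** *For every $r$ there is an $r$-pattern with constants $(48r,4,1)$ in which $Q$ is a translate of a polyhedral cone.*

*Proofs.* See Appendix B.

**Theorem 4.2.** *Consider additive projections with $\kappa\in C^r$.*

*(i) Every pair $(K,c)$ has one with $\bar L_r\le(16r/c)^r(1+d/r)^{(r-1)/2}$.*

*(ii) For all $r$ and $d$ there is a polytope $K$ such that, for every $c\le1$, each of them has*
$$L_r\ge\Big(\frac r{185c}\Big)^r\Big(1+\frac dr\Big)^{(r-1)/2}.$$

*(iii) If $K$ is a box with sides at least $(r+1)c$, each of them has $L_r\ge\gamma_rc^{-r}d^{(r-1)/2}$, where $\gamma_r>0$ depends only on $r$.*

*Proof.* (i) Put $k=r+1$. Let $\varphi$ be the probability density proportional to $(1-|x|^2)_+^k$, and let
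$$\kappa(z)=\int v(z-cx/4)\varphi(x)\,dx.$$
This field is $C^r$ and Lipschitz, and Lemma 3.1 gives (P1) and (P2). Since $v$ is $8/c$-Lipschitz,
$$|\partial_y^r\kappa|\le\frac8c\Big(\frac4c\Big)^j\|\partial_y^j\varphi\|_{L^1},\qquad j=r-1,\quad |y|=1.$$
This settles $r=1$. For $j\ge1$ and $|x|<1$, apply Cauchy's estimate to
$$\zeta\mapsto(1-|x|^2-2\zeta\langle x,y\rangle-\zeta^2)^k.$$
On $|\zeta|=\varrho$ its modulus is at most $\max_\pm(1+2\varrho^2-|x\pm\varrho y|^2)_+^k$. Integrating in $x$ gives
$$\|\partial_y^j\varphi\|_{L^1}\le2\,j!\,\varrho^{-j}(1+2\varrho^2)^{k+d/2}.$$
For $\varrho^2=j/(2k+d)$ this is at most $2\mathrm e^j(j(2k+d))^{j/2}$. The claim follows from $j(2k+d)\le2r(r+d)$ and $\mathrm e\sqrt2<4$.

(ii) For any $K$, the function $t\mapsto\langle\kappa(z_\partial+ty_*),y_*\rangle$ vanishes for small $t\le0$. By (5) it is at least $1$ at $t=c$. Taylor's formula gives
$$L_r\ge r!/c^r. \tag{6}$$
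Put $m=\lfloor d/(144r)\rfloor$. If $m=0$, take a cube and use (6). Otherwise take $N=3m$ and the pattern of Lemma 4.2, with $Q=Q_0+a_0$ for a cone $Q_0$. Let
$$K=(Q_0^N\times\mathbb R^{d-48rN})\cap[-R_0,R_0]^d,\qquad R_0=|a_0|+5.$$
Since $hQ=Q_0+ha_0$ and $h\le1$, Lemma 4.1 applies. In both cases,
$$L_r\ge\frac{r!\,\max(1,m)^{(r-1)/2}}{4(4c)^r}.$$
Now use $1+d/r\le17^2\max(1,m)$, $r!\ge(r/\mathrm e)^r$ and $68\mathrm e<185$.

(iii) Take $Q=(-\infty,0]$, $\mathcal Y=\{1\}$ and $\mathcal X=\{-1,\dots,-r\}$. Lagrange interpolation gives $q(1)=\sum_{j=1}^r\lambda_jq(-j)$ whenever $\deg q<r$. This is an $r$-pattern with $H=r$, $\Lambda=\sum_j|\lambda_j|$ and $\nu(-j)=|\lambda_j|/\Lambda$. Place the upper corner of the box at the origin. Apply Lemma 4.1 with $N=d$ and $m=\lfloor d/(2\Lambda+1)\rfloor$, or use (6) if $m=0$. ∎

**Remark 4.2.** The lower bounds are seen along trajectories. For the constant input $p=\alpha y$ we have $w^{(r)}=((p-\kappa)\cdot\nabla)^r\kappa$. So $\langle w^{(r)}(0),y\rangle$ is a polynomial in $\alpha$ of degree at most $r$, with $\alpha^r$-coefficient $\langle\partial_y^r\kappa(z(0)),y\rangle$. Chebyshev's bound for monic polynomials on $[-1,1]$ gives
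$$\sup|w^{(r)}|\ge2^{1-r}L_r,$$
where the supremum is over $z(0)\in K_c$ and constant $|p|\le1$. For each $r\ge2$, the advantage of the clocked projection is therefore unbounded as $d\to\infty$.

**Remark 4.3.** For fixed $r$, the construction in [1, Sec. III-B] can be tuned to attain (iii). Let $g=z-\Pi_Kz$, fix a smooth increasing step $\psi$ on $[0,1]$, and take
$$\kappa_i=\frac2c\,g_i\,\psi\big(2\sqrt d\,|g_i|/c\big).$$
Property (P1) holds coordinatewise. For $|g|\ge c$ we have $\langle\kappa,g\rangle\ge\frac2c(|g|^2-c^2/4)>|g|$, which gives (P2). The $j$th derivative of $\kappa$ has norm at most $C_jc^{-j}d^{(j-1)/2}$. Thus on such boxes no additive redesign improves this law by more than a factor depending on $r$. The dependence on $d$ comes from measuring the overshoot in the Euclidean norm, which is the norm of the Lyapunov function.

### C. General Memoryless Laws

Theorem 4.2 assumes the additive form and the invariance of all of $K_c$. We now drop both assumptions, at some cost in the exponent. In particular, the correction may depend on $p$, as it does in [6].

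**Definition 4.2.** Let $\dot z=F(z,p)$ with $F\in C^r(\mathbb R^d\times\mathbb R^d;\mathbb R^d)$. Let $\mathcal R$ be the set reachable from $K$ with continuous $|p|\le1$, and fix $A\ge1$. The law has *bandwidth* $\Omega>0$ if, whenever $z(0)\in\mathcal R$ and $|p(0)|\le1/2$,
$$|p^{(i)}(0)|\le\Omega^i\ \ (1\le i\le r)\quad\Longrightarrow\quad|z^{(i+1)}(0)|\le A\Omega^i\ \ (1\le i\le r).$$

The clocked projection satisfies this implication at all times for $|p|\le1$, with $A=2$ and $\Omega=129r/c$.

**Lemma 4.3.** *Let $r=2j+2$ with $j\ge1$. Suppose that $F(z,p)=p$ for $z\in K$ and $|p|\le1$, that $\mathcal R\subset K_c$, and that the law has bandwidth $\Omega$. Then there is $f\in C^j(\mathbb R^d;[0,1])$ with $f=0$ on $K$, $f=1$ outside $K_c$, and*
$$|\partial_y^jf|\le C\sqrt d\,\Omega^j\qquad(|y|=1),$$
*where $C$ depends only on $r$ and $A$.*

*Proof.* See Appendix C.

**Theorem 4.3.** *Let $r\ge10$ be even, let $d\ge2^{r/2+1}$, and let $K$ be a box with sides at least $(r+1)c$. Under the hypotheses of Lemma 4.3,*
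$$\Omega\ge\gamma\,c^{-1}d^{\frac12-\frac3{r-2}},$$
*where $\gamma>0$ depends only on $r$ and $A$.*

*Proof.* Put $j=r/2-1$ and $\delta=2^{1-j}$, and place the upper corner of $K$ at the origin. For $0\le l\le j$, give the point $1-l$ the weight $\delta\binom jl$. The even $l$ define a probability measure $\mu$, and the odd $l$ define a probability measure $\nu$. Their moments agree below order $j$, because a $j$th difference annihilates polynomials of lower degree.

Let $X\sim\nu^{\otimes d}$, $Y\sim\mu^{\otimes d}$ and $h=2c/\sqrt{\delta d}$. Since $\delta d\ge8$, we have $h\le c$, and so $hX\in K$. The number of entries of $Y$ equal to $1$ has mean $\delta d$ and variance at most $\delta d$. It therefore exceeds $\delta d/2$ with probability at least $1/2$, and in that event $hY\notin K_c$.

Replace the entries of $X$ by those of $Y$ one at a time, as in Lindeberg's method [17]. The Taylor terms of order below $j$ cancel at each replacement. Hence
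$$\frac12\le\mathbb Ef(hY)-\mathbb Ef(hX)\le2d\,C\sqrt d\,\Omega^j\frac{(jh)^j}{j!}.$$
This gives $(c\Omega)^j\ge\gamma^jd^{(j-3)/2}$. ∎

## V. Closed-Loop Validation

We check analytically that the bounds reach the control input. Consider
$$\dot x_1=\langle\theta,y\rangle+x_2,\qquad\dot x_k=x_{k+1}\ \ (1<k<n),\qquad\dot x_n=u,$$
with unknown $\theta\in K$ and a known constant unit regressor $y$. Take $x_{1\mathrm d}=0$, $e_k=x_{k\mathrm d}-x_k$ and all gains equal to one. With exact derivatives, as in [1], SBC reads
$$x_{2\mathrm d}=e_1-\langle z,y\rangle,\qquad x_{(k+1)\mathrm d}=\dot x_{k\mathrm d}+e_{k-1}+e_k\ \ (2\le k\le n),$$
with $u=x_{(n+1)\mathrm d}$ and $p=-e_1y$. Setting $e_0=\langle\theta-z,y\rangle$, $e_{n+1}=0$ and $\varpi=\langle w,y\rangle$ gives
$$\dot e_0=e_1+\varpi,\qquad\dot e_k=-e_{k-1}-e_k+e_{k+1}\quad(1\le k\le n). \tag{7}$$
Write this as $\dot{\mathbf e}=\mathbf A\mathbf e+\mathbf b\varpi$ with $\mathbf e=(e_0,\dots,e_n)$. Then $\|\mathbf A\|\le3$ and $\mathbf A+\mathbf A^T\le0$. Since $u=-e_1^{(n)}$, we obtain, with $r=n-2$,
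$$u=\varpi^{(r)}-\sum_{i=0}^{r-1}(\mathbf A^{n-1-i}\mathbf b)_1\varpi^{(i)}-(\mathbf A^n\mathbf e)_1. \tag{8}$$

By (P1), $V=|\theta-z|^2+\sum_{k\ge1}e_k^2$ is nonincreasing, so $V(0)\le1$ ensures $|p|\le1$. Let $u_{\max}$ be the supremum of $|u|$ over time, unit $y$, $\theta\in K$, and initial data with $z(0)\in K_c$ and $V(0)\le1$. With no projection ($w=0$), (8) gives $u_{\max}\le3^n$.

**Theorem 5.1.** *Let $n\ge4$, $r=n-2$ and $c\le1/20$.*

*(i) Every projection for which the closed-loop solutions exist with $w\in C^r$ gives*
$$u_{\max}\ge\frac{n!}{75(5c)^r}-3^n.$$

*(ii) Every additive projection with $\kappa\in C^r$ gives $u_{\max}\ge2\cdot4^{-r}L_r$.*

*(iii) The clocked projection of Theorem 4.1(iii) gives $u_{\max}\le7(129r/c)^r$.*

*Proof.* (i) Take $\theta=z(0)=z_*$, $y=y_*$, $e_1(0)=-1$ and all other errors zero. Let $\bar{\mathbf e}(t)=\exp(t\mathbf A)\mathbf e(0)$ and $\Delta=\mathbf e-\bar{\mathbf e}$. Since $z_*$ is interior, $\Delta=0$ near $t=0$.

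By (2), $e_0\ge-2c$. On the other hand, $|\ddot{\bar e}_0|\le\sqrt3$ gives $\bar e_0(t)\le-t+t^2\le-3c$ on $[4c,5c]$. Thus $\Delta_0\ge c$ on this interval.

Let $D=\max_{[0,5c]}|\Delta_1|$. The vector $(\Delta_2,\dots,\Delta_n)$ solves a contractive linear system driven by $\Delta_1$, so $|\Delta_2|\le5cD\le D$ on $[0,5c]$. Integrating $\Delta_0=-\dot\Delta_1-\Delta_1+\Delta_2$ over $[4c,5c]$ yields $c^2\le3D$. By Taylor's formula,
$$\max_{[0,5c]}|\Delta_1^{(n)}|\ge\frac{n!\,c^2}{3(5c)^n}.$$
The claim follows from $|\bar e_1^{(n)}|\le3^n$.

(ii) Fix $z(0)\in K_c$ and a unit $y$. Take $\theta=\Pi_Kz(0)$, $e_1(0)=-\alpha$ with $|\alpha|\le1/2$, and $e_k(0)=0$ for $k\ge2$. Then $V(0)\le1$ and $\dot z(0)=\alpha y-\kappa(z(0))$.

By induction from (1) and (7), $z^{(i)}(0)$ has degree at most $i-1$ in $\alpha$ for $i\ge2$, and $w^{(i)}(0)$ equals $\alpha^i\partial_y^i\kappa(z(0))$ plus terms of lower degree. As $r\ge2$, (8) shows that $u(0)$ has degree at most $r$ in $\alpha$, with $\alpha^r$-coefficient $\langle\partial_y^r\kappa(z(0)),y\rangle$. Apply Chebyshev's bound on $[-1/2,1/2]$.

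(iii) Put $\Omega=129r/c$. Inserting $|\varpi|\le6$ and $|\varpi^{(i)}|\le\Omega^i$ $(1\le i\le r)$ into (8) gives $|u|\le3^{n+1}+6\Omega^r\le7\Omega^r$. ∎

## VI. Conclusions

For projections satisfying (P1) and (P2), this study determined the least size of the $r$th derivative up to a factor $C^r$ with $C$ absolute, both for causal rules on every set and for additive rules on the worst set. The additive structure of [1] pays a power of the number of parameters, which a clock and two stored vectors remove. Factorial growth in the system order cannot be removed, and it appears in the control input of SBC even on a chain of integrators. The exact dependence on dimension for general memoryless laws remains open.

## Appendix A: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* The nearest-point inequality gives $\langle\theta'-z',v(z')\rangle\le0$ for all $\theta'\in K_{c/4}$. Choose $\theta'=\theta+z'-z$ and average to get the first claim.

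The identity minus a nearest-point map is nonexpansive. So $v$ is $8/c$-Lipschitz, and $|\xi-v(z)|\le2$. If $\operatorname{dist}(z,K)\ge c$, then $v(z)=a\,\mathbf n(z)$ with $a\ge6$. This gives the second claim. ∎

*Proof of Lemma 3.2.* Finitely many ticks occur in bounded time, so the rule is well defined. Since $S$ is flat at $0$ and $\tau$, the function $\xi$ is $C^\infty$. Hence $p\in C^j$ implies $z\in C^{j+1}$.

In clock time, $dz/ds=p/\omega(p)-\xi$ with $|p/\omega(p)|\le2$. Suppose that $z\in K_c$ for $s\le i\tau$. Since $|v|\le6$ on $K_c$, we have $|\xi|\le6$ and $|dz/ds|\le8$ for $s\le(i+1)\tau$. Throughout $[i\tau,(i+1)\tau]$, the estimate is therefore within $16\tau=c/4$ of both $z_{i-1}$ and $z_i$.

Lemma 3.1 now gives (P1) on this interval. It also shows that the distance to $K$ has derivative at most $2-4<0$ whenever that distance is at least $c$. So (P2) holds on the interval, and induction on $i$ proves both properties.

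Finally, $|v(z_i)-v(z_{i-1})|\le(8/c)\,8\tau=1$. If $|p|\le1$, then $s=t$ and $w=\xi$, which gives the stated bounds. ∎

## Appendix B: Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Split the first $\ell N$ coordinates into $N$ blocks, and let $\kappa_b$ be the $b$th block of $\kappa$. For $0\le i\le m$, draw a point $z$ of *level* $i$ as follows. Choose a uniformly random set $I$ of $i$ blocks. Independently, fill each block $b\in I$ with $hy_b$, where $y_b\sim\mu$, and each other block with $hx_b$, where $x_b\sim\nu$. Set the remaining coordinates to zero.

By (a) and the inclusions, $\Pi_Kz$ is obtained by replacing each $y_b$ with $y_b-\hat y_b$. So $\operatorname{dist}(z,K)=h\sqrt i\le c$. Define, at level $i$,
$$\Sigma_i^+=\mathbb E\sum_{b\in I}\langle\kappa_b(z),\hat y_b\rangle,\qquad\Sigma_i^-=\mathbb E\sum_{b\notin I}|\kappa_b(z)|.$$
Move each block $b\notin I$ of $\Pi_Kz$ a distance $h$ in the direction of $\kappa_b(z)$, leaving it fixed if $\kappa_b(z)=0$. The resulting point $\theta$ lies in $K$. Applying (P1) with this $\theta$, and (5) at level $m$, gives
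$$\Sigma_i^-\le\Sigma_i^+,\qquad\Sigma_m^+\ge\sqrt m. \tag{9}$$

Next, fix a point of level $i-1$ and a block $b\notin I$. Let $g(a)$ be the value of $\kappa_b$ when this block is replaced by $ha$. Let $q$ be the Taylor polynomial of $g$ at $0$ of degree $r-1$. For $a\in\mathcal X\cup\mathcal Y$, the segment $[0,a]$ stays within distance $1$ of $Q'$, so the corresponding points lie in $K_c$. Taylor's formula along this segment gives
$$|\langle g(a)-q(a),\hat a\rangle|\le L_r(Hh)^r/r!.$$
By (b),
$$\mathbb E_\mu\langle g(y),\hat y\rangle\le\Lambda\,\mathbb E_\nu|g(x)|+\varepsilon,\qquad\varepsilon:=(1+\Lambda)L_r(Hh)^r/r!.$$

Average over the point of level $i-1$ and a uniform $b\notin I$. Redrawing block $b$ from $\mu$ produces a point of level $i$ in which $b$ is uniform among the $i$ chosen blocks. Therefore
$$\frac{\Sigma_i^+}i\le\frac{\Lambda\,\Sigma_{i-1}^-}{N-i+1}+\varepsilon.$$
Since $N-i+1\ge2\Lambda m$, (9) gives $\Sigma_i^+\le\frac12\Sigma_{i-1}^++m\varepsilon$. As $\Sigma_0^+=0$, it follows that $\sqrt m\le\Sigma_m^+\le2m\varepsilon$. Substituting $h=c/\sqrt m$ proves the lemma. ∎

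*Proof of Lemma 4.2.* We combine the Gilbert–Varshamov construction with a standard dimension count. Let $\ell=48r$, and consider the unit vectors with entries $\pm\ell^{-1/2}$. By Hoeffding's inequality, a fraction at most $\mathrm e^{-\ell/8}$ of them have inner product above $1/2$ with a given one. Choose greedily among those with positive first entry. This gives a set $\mathcal C$ with pairwise inner products at most $1/2$ and
$$|\mathcal C|\ge\tfrac12\mathrm e^{6r}>(49\mathrm e)^r\ge\binom{\ell+r}r.$$

The last number is the dimension of the space of polynomials of degree at most $r$ on $\mathbb R^\ell$. Hence a nonzero signed measure on $4\mathcal C$ annihilates this space. It has total mass zero. Its normalized positive and negative parts $\mu,\nu$ thus have equal moments through order $r$ and disjoint supports $\mathcal Y,\mathcal X$. On $4\mathcal C$ we have $\langle q(a),\hat a\rangle=\langle q(a),a\rangle/4$, so (b) holds with $\Lambda=1$ and all signs positive.

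Let
$$Q=\{a:\langle a,\hat y\rangle\le3\text{ for all }y\in\mathcal Y\}.$$
The point $3\hat y$ lies in $Q$ and has outer normal $\hat y$, so it equals $\Pi_Qy$. Also $\langle x,\hat y\rangle\le2$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. This proves (a). Every $\hat y$ has first entry $\ell^{-1/2}$, so all constraints are active at $a_0=(3\sqrt\ell,0,\dots,0)$. Thus $Q-a_0$ is a polyhedral cone. ∎

## Appendix C: Proof of Lemma 4.3

Rescaling $z$ and $t$ by $\Omega$, we may assume $\Omega=1$. Constants $C$ depend only on $r$ and $A$.

*Step 1: bounds on the reachable set.* Fix $z(0)\in\mathcal R$ and $|p(0)|\le1/2$, and put $p_i=p^{(i)}(0)$. The chain rule gives
$$z^{(i+1)}(0)=F_p\,p_i+G_i(p_1,\dots,p_{i-1}),\qquad1\le i\le r, \tag{10}$$
where $G_i$ is a polynomial map of degree at most $i$. By hypothesis, $|G_i|\le A$ when all its arguments have norm at most $1$. Restricting to lines through the origin shows that $|G_i|\le CT^i$ when they have norm at most $T$, for $T\ge1$. The quadratic part of $G_2$ is $F_{pp}[p_1,p_1]$, so polarization gives $\|F_{pp}\|\le2A$.

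*Step 2: the function $f$.* Let $\eta=1/(4A)$. Let $\mathcal Z$ consist of the pairs $(z,P)$ for which $F(z,P)=0$, $F_p(z,P)$ is invertible, and
$$g:=|P/\eta|^2+\|E/\eta\|_{2j}^{2j}<1,\qquad E:=F_p(z,P)^{-1}-I.$$
Here $\|E\|_{2j}^{2j}=\operatorname{tr}(E^TE)^j$ defines the Schatten norm. Near each such pair, the equation $F(z,p)=\upsilon$ has a $C^r$ solution $p=\Phi(z,\upsilon)$. So $\mathcal Z$ is locally the graph of $P=\Phi(z,0)$, and $E=\Phi_\upsilon(z,0)-I$.

Let $\mathcal Z_0$ be the component of $\mathcal Z$ containing $K\times\{0\}$. Any of its points is joined to $K\times\{0\}$ by a $C^1$ path $(\zeta(s),P(s))$ in $\mathcal Z_0$. By compactness and the implicit function theorem, for small $\varepsilon>0$ the equation $F(\zeta(s),p)=\varepsilon\zeta'(s)$ has a continuous solution with $|p|\le1$. Thus $\zeta(\varepsilon t)$ is a trajectory, and $\mathcal Z_0$ projects into $\mathcal R$.

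If $(z,P)$ and $(z,P')$ lie in $\mathcal Z_0$, then Step 1 and $\|F_p^{-1}\|\le2$ give
$$0\ge\tfrac12|P-P'|-A|P-P'|^2.$$
As $|P-P'|<1/(2A)$, we get $P=P'$. So $\mathcal Z_0$ is a graph over an open set $\mathcal O$ with $K\subset\mathcal O\subset K_c$, and $g=0$ on $K$.

Moreover, $g\to1$ at the boundary of $\mathcal O$. Otherwise $(P,E)$ would have a subsequential limit with $g<1$, giving a point of $\mathcal Z_0$ over a boundary point. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1/2,\infty)$. Let $f=\chi\circ g$ on $\mathcal O$ and $f=1$ elsewhere. Then $f\in C^j$, and it takes the required values.

*Step 3: derivatives of $f$.* Fix $z\in\mathcal O$ and unit vectors $y,y'$. For $k\in\{2,3\}$ and $|\alpha|,|\beta|\le1$, the curve $z+\alpha t^2y+\beta t^ky'$ is produced near $t=0$ by
$$p(t)=\Phi\big(z+\alpha t^2y+\beta t^ky',\ 2\alpha ty+k\beta t^{k-1}y'\big).$$
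Solving (10) successively for $p_1,\dots,p_r$ gives $|p_i|\le C$. Each $p_i$ is a polynomial in $(\alpha,\beta)$ of degree at most $r$, so its coefficients are bounded by $C$ as well.

Let $1\le i\le j$. In the Taylor expansion of $p(t)$, the coefficient of $\alpha^it^{2i}$ is $\partial_y^iP/i!$. The coefficient of $\alpha^i\beta t^{2i+k-1}$ is
$$\frac k{i!}(\partial_y^iE)y'+\frac2{(i-1)!}(\partial_y^{i-1}\partial_{y'}E)y.$$
These powers of $t$ are at most $r$. Subtracting the cases $k=3$ and $k=2$ isolates the first term. Hence $|\partial_y^iP|\le C$ and $\|\partial_y^iE\|\le C$ in operator norm, so $\|\partial_y^iE\|_{2j}\le Cd^{1/(2j)}$.

The $i$th derivative of $\operatorname{tr}(E^TE)^j$ is a sum of at most $C$ traces of products of $2j$ factors, of which at most $i$ are differentiated. Hölder's inequality for Schatten norms and $\|E\|_{2j}<\eta$ give $|\partial_y^ig|\le Cd^{i/(2j)}$ on $\mathcal O$. The chain rule then gives $|\partial_y^jf|\le C\sqrt d$. ∎
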